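# Causal Churn Analysis with Time-varying Interventions: Successive Cohorts Break the Curse of Horizon under Rare Churn

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that chooses one of $L$ interventions in each of $T$ periods has $L^T$ retention schedules. Each customer reveals one churn time under one of them. We study how many customers are needed to learn every population retention curve to accuracy $\epsilon$. Customers may differ in arbitrary unobserved ways, and hazards may vary arbitrarily with tenure. We assume a stable population, sequential randomization, no carryover, complete follow-up, and a churn probability of $O(1/T)$ per period.

For fixed $L$ and small $\epsilon$, the answer depends on the number of cohorts. With one cohort, the optimal exponent of $T$ is asymptotic to $\log(1/\epsilon)/\log\log(1/\epsilon)$. This holds even with response-adaptive assignment and a hazard model of tensor rank $(2,2,2)$. With two successive cohorts, $O(T^3)$ customers suffice. With more cohorts, $T\cdot\mathrm{poly}(\log T,1/\epsilon)$ customers suffice once $T$ exceeds that polynomial factor, with no rank assumption. This is optimal in $T$ up to logarithms, and no fixed number of cohorts attains it. The guarantees concern sample size, not computation.

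## 1 Introduction

Retention campaigns are run repeatedly. On each day of a subscription, a firm may send a reminder, offer a discount or do nothing. It wants to know how many customers would stay under each sequence of such decisions.

Gao, Zhang and Yang (2024) arrange the potential churn outcomes in a customer × time × intervention tensor. They impose low rank on the hazard parameters and a block structure on the interventions. Each customer keeps one treatment throughout, and time-varying treatment is the first extension they propose.

That extension meets three obstacles. First, the treatment mode grows from $L$ to $L^T$, and inverse probability weighting has variance of order $L^T$. Second, a customer churns at most once, so we cannot learn that customer's latent factor from repeated events. Third, treatments interact even when they have no lasting effect, because an early offer changes which customers remain to receive a later one.

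We show that low rank does not give a fixed polynomial sample size in this problem, whereas enrolling customers in successive cohorts does. The following results hold under Assumptions A1)–A4) below, with $L$ and a small $\epsilon$ fixed unless stated otherwise.

1. **Nearly linear sample size.** For long horizons, $T\,\mathrm{polylog}\,T$ customers in $\mathrm{polylog}\,T$ cohorts suffice to learn all $L^T$ curves. The distribution of customer types is unrestricted (Theorem 5.1).
2. **The limit of a single panel.** With one cohort, the optimal exponent of $T$ grows like $\log(1/\epsilon)/\log\log(1/\epsilon)$. The upper bound needs no rank condition, and the lower bound holds at ranks $(2,2,2)$ (Theorems 5.2 and 5.4).
3. **The value of further cohorts.** Two cohorts need only $O(T^3)$ customers. Any $J$ cohorts need order $T^{1+1/J}$ for fixed $J$, and every study needs order $T\log T$ (Theorems 5.2 and 5.5).
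4. **The role of treatment blocks.** Suppose many treatments fall into $r$ unknown groups. For long horizons, the cost is then polynomial in $L$, times a power of $r$ whose exponent has the optimal order (Theorems 5.1 and 5.6).

## 2 Related Work

Low-rank methods for counterfactual outcomes include synthetic interventions (Agarwal et al., 2020). For survival outcomes they include Gao et al. (2024) and Han and Shah (2025). Time-varying treatments are commonly handled by weighting and marginal structural models (Robins et al., 2000). Selection among survivors is the classical frailty effect (Vaupel et al., 1979). Recent adaptive designs for survival or longitudinal outcomes target semiparametric efficiency (Wang et al., 2026; Zhang and van der Laan, 2026). Our question is the dependence on the horizon when all schedules are evaluated at once.

The closest sample complexity results concern latent bandits. Ben-Porat et al. (2022) give learning guarantees with departing users of one or two types. Keinan and Ben-Porat (2025) study planning when the model is known. With $M$ types, Kwon et al. (2022) obtain $\mathrm{poly}(L)+\mathrm{poly}(M,T)^{\min(M,T)}$ episodes by learning a subspace and then matching moments. The bound of Kwon et al. (2024) for latent Markov decision processes is also exponential in $M$. These two papers allow general rewards. We restrict attention to rare churn, and obtain a bound that is nearly linear in $T$ and free of $M$, which may be infinite. We know of no earlier bound of this kind, or of the separation between one and several cohorts.

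Several of our tools have precedents.

- Stage 1 of our algorithm is a noisy power method (Hardt and Price, 2014), which Huang et al. (2021) used for bandits. Our operator is nilpotent, and its adjoint is not measured. Missing adjoints are a known obstacle (Boullé et al., 2024). We overcome this with a Landau–Kolmogorov inequality in the spirit of Kallman and Rota (1970).
- Stage 2 draws on greedy reduced bases (DeVore et al., 2013) and barycentric spanners (Awerbuch and Kleinberg, 2008). Rebuilding a basis at each level resembles Liu and Moitra (2025).
- Low-order weights appear in Swaminathan et al. (2017) and Cortez-Rodriguez et al. (2023). Interpolation in the assignment probability appears in Cortez et al. (2022).
- The lower bounds use moment matching (Lepski et al., 1999) and an information recursion like that of Simchowitz et al. (2018).

## 3 Basic setup

### 3.1 Notation and preliminaries

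For arrays $x,y\in\mathbb R^{T\times L}$, put
$$\langle x,y\rangle=\frac1{TL}\sum_{t,l}x_{t,l}y_{t,l},\qquad |x|=\langle x,x\rangle^{1/2},\qquad |x|_\infty=\max_{t,l}|x_{t,l}|.$$
A linear map $K$ has adjoint $K^*$, operator norm $\|K\|_{\rm op}$ and Frobenius norm $\|K\|_F$. We write $(y\otimes y)x=\langle y,x\rangle y$. The $j$-th elementary symmetric polynomial is $e_j$. Positive constants $c,C$ may change between appearances and depend only on $\Lambda$ in A4).

We use the Markov polynomial inequality: a real polynomial $\varphi$ of degree at most $n$ satisfies
$$\max_{[0,s]}|\varphi'|\le(2n^2/s)\max_{[0,s]}|\varphi|.$$

### 3.2 Potential outcomes and causal assumptions

Period $t\in[T]$ is measured from enrollment. A customer has an unobserved type $U$, receives treatments $A_t\in[L]$, and churns in period $\tau$. We record the treatments and $Y_t=\mathbf 1(\tau>t)$ for all $t\le T$.

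- **A1) (Stable population)** Types are i.i.d. draws from an arbitrary unknown distribution.
- **A2) (No carryover or interference)** Given the types, the past and the current assignments, active customers churn independently, each with probability $h_{t,A_t}(U)$.
- **A3) (Sequential randomization)** Assignments depend only on earlier records and external randomness.
- **A4) (Rare churn)** $0\le h_{t,l}\le\Lambda/T$, where $\Lambda\ge1$ is known and $T\ge2\Lambda$.

Assumption A4) describes frequent decisions within a follow-up window that a fixed fraction of customers survive. Gao et al. (2024) do not impose it.

A *schedule* $a\in[L]^T$ has retention curve
$$S^{(a)}(t)=\mathbb E\prod_{s\le t}\{1-h_{s,a_s}(U)\}.$$
All that we observe about an active customer's response is that they are still active. Every rule based on a customer's own history is therefore a mixture of schedules.

### 3.3 Low-rank structure and treatment blocks

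For $2\le r\le L$, let $\mathcal H_r$ be the class of models in which, for each $t$, the functions $h_{t,1},\dots,h_{t,L}$ span a space of dimension at most $r$. The class $\mathcal H_L$ imposes nothing beyond A1)–A4).

The tensor block hazard model sets $1-h_{t,l}(U_i)=f(\theta_{i,t,l})$ for a link $f$. The tensor $(\theta_{i,t,l})$ has ranks $(r_1,r_2,r_3)$, and the treatments form $r_3$ blocks. Under our assumptions it belongs to $\mathcal H_{r}$ for every $r\ge r_3$, whatever $r_1$ and $r_2$ are.

### 3.4 Studies and targets

A *$J$-cohort study* enrolls cohorts of prespecified sizes $N_1,\dots,N_J$, with total $N$. The members of a cohort start together, after the previous cohort has finished. Assignments may use all earlier records, including those of the current cohort. A one-cohort study is thus an ordinary $N\times T$ panel, possibly response-adaptive.

Let $0<\epsilon\le1/2$. We consider two tasks. Each must succeed with probability at least $2/3$ under every model in the class.

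- *Evaluation:* return $\widehat S$ with $\max_{a,t}|\widehat S^{(a)}(t)-S^{(a)}(t)|\le\epsilon$.
- *Selection:* return $\widehat a$ with $S^{(\widehat a)}(T)\ge\max_aS^{(a)}(T)-2\epsilon$.

Evaluation solves selection. We prove upper bounds for evaluation and lower bounds for selection.

Put $W=2\Lambda$, and let $k=k(\epsilon)$ be the least positive integer with $\sum_{j>k}W^j/j!\le\epsilon/4$. Stirling's formula gives
$$k^k\le\epsilon^{-C},\qquad k\sim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad(\epsilon\to0).$$

## 4 Algorithm

### 4.1 What a cohort can measure

Define the following functions of the type:
$$\bar h_t=\frac1L\sum_lh_{t,l},\qquad B_t=\prod_{s\le t}(1-\bar h_s),\qquad g_{t,l}=\frac{T(\bar h_t-h_{t,l})}{1-\bar h_t}.$$
Then $|g_{t,l}|\le W$ and $\sum_lg_{t,l}=0$. For an array $x$, set
$$d_t(x)=\frac1{TL}\sum_lx_{t,l}g_{t,l},\qquad w(x)=\sum_td_t(x).$$
For functions of the type we use the norm $\|\phi\|^2=\mathbb E[B_T\phi(U)^2]$.

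Let $\bar x_t$ be the mean of row $t$. Call $x$ a *design* if all the numbers $\pi_t(l)=(1+x_{t,l}-\bar x_t)/L$ are nonnegative. Running $x$ means drawing $A_t\sim\pi_t$ independently over $t$.

Designs form a convex set that contains every $x$ with $|x|_\infty\le1/2$. The schedule $a$ is the design $x^a_{t,l}=L\mathbf 1(a_t=l)$, and $|x^a|^2=L$. We write $w_a=w(x^a)$.

Since $1-h_{t,l}=(1-\bar h_t)(1+g_{t,l}/T)$, every design satisfies
$$\mathbb P(\tau>t\mid U)=B_t\prod_{s\le t}\{1+d_s(x)\},\qquad |d_t(x)|\le W/T.\tag{1}$$
The difference $w^j-j!\,e_j(d)$ is a sum over at most $\binom j2T^{j-1}$ index tuples with a repetition. Hence, for designs,
$$|e_j(d(x))|\le\frac{W^j}{j!},\qquad\sum_{j\ge0}\Big|e_j(d(x))-\frac{w(x)^j}{j!}\Big|\le\frac CT.\tag{2}$$
In particular, $S^{(a)}(T)=\mathbb E[B_Te^{w_a}]+O(1/T)$. For a design $x$ we call $w(x)$ its *tilt*, since it describes how the design shifts the mix of survivors.

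The first-order effect of this shift on later treatment contrasts is the linear map
$$(Vx)_{t,l}=\mathbb E\Big[B_t\,g_{t,l}\sum_{s<t}d_s(x)\Big].$$
A cohort of size nearly linear in $T$ gives an estimate $\widehat V(x)$ of the whole array $Vx$ (Lemma A.1). A much smaller cohort estimates moments of products of tilts (Lemma A.2).

### 4.2 Power iteration and greedy selection

A random design can have a tilt of size only $T^{-1/2}$. Stage 1 amplifies it by using each cohort's estimated contrasts to design the next cohort.

The map $V$ is strictly triangular, so all its eigenvalues are zero. However, churn is irreversible, so $B_t$ decreases. This makes $\langle x,Vx\rangle$ nonnegative up to an error of order $1/T$, which is enough to force amplification.

Stage 2 approximates the powers $w_a^j$ one degree at a time. The functions below are unknown, but each is stored as a known linear combination of products of tilts. The tuning parameters are given in (3).

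**Algorithm 1** (estimation of $S^{(a)}(T)$ for all $a$).

*Stage 1.* Start with an empty dictionary of arrays $y_i$. Throughout, let $P=(I+\sum_iy_i\otimes y_i)^{-1/2}$. Perform $M$ trials of the following form.

1. Draw an array $z_0$ of independent uniform signs.
2. For $j=0,\dots,n_0-1$, enroll a cohort to obtain $y=\widehat V(Pz_j)$. Abort if $|y|_\infty>2W^2$. Set $z_{j+1}=\gamma Py$. If $|z_{j+1}|>1$, add $y$ to the dictionary and end the trial.

With the final $P$, set $\widetilde w_a=w(x^a-Px^a)$.

*Stage 2.* Set $f_{0,a}=1$. For $j=1,\dots,k$, start with an empty list of schedules $b_i$.

1. Enroll a cohort to estimate, for all $a$ and all $\|\alpha\|_2\le1$,
$$\rho(a,\alpha)=\Big\|f_{j-1,a}\widetilde w_a-\sum_i\alpha_iw_{b_i}^j\Big\|.$$
2. If some $a$ has $\min_\alpha\widehat\rho(a,\alpha)>3\theta_j$, append it and return to step 1. Abort if the list exceeds length $n_*$.
3. Otherwise, set $f_{j,a}=\sum_i\alpha_iw_{b_i}^j$ with the minimizing $\alpha$ for each $a$.

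*Output.* Use a final cohort to estimate $\sum_{j\le k}\mathbb E[B_Tf_{j,a}]/j!$ for all $a$.

## 5 Statistical theory

Assumptions A1)–A4) are in force throughout, except where Corollary 5.3 relaxes A2).

### 5.1 Upper bounds

**Theorem 5.1.** There is a constant $C$ with the following property. Let
$$Q=\Big(\frac{L\log T}{\epsilon}\Big)^{C}r^{Ck(\epsilon)}.$$
If $T\ge Q$, a study with at most $Q$ cohorts and at most $TQ$ customers solves evaluation over $\mathcal H_r$.

For bounded $r$ we have $r^{Ck}=\epsilon^{-o(1)}$, so $Q$ is polynomial in $L$, $\log T$ and $1/\epsilon$. No incoherence, separation or smoothness is required. The treatment blocks need not be known and may change over time.

**Theorem 5.2.** Evaluation over $\mathcal H_L$ is solved by

1. one uniformly randomized cohort of $C(TL)^{k(\epsilon)+1}/\epsilon^2$ customers;
2. two cohorts with $O(T^3)$ customers, as $T\to\infty$ with $L,\epsilon,\Lambda$ fixed.

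Short carryover does not change the exponent in Theorem 5.1.

**Corollary 5.3.** Let the hazard in A2) also depend on the previous $m$ treatments, with $m=o(\log T)$ known, and keep the bound $\Lambda/T$. For fixed $L,\epsilon,\Lambda$, evaluation is possible with $T^{1+o(1)}$ customers.

### 5.2 Lower bounds

The next two theorems hold even if the study need only succeed on logistic tensor block models in $\mathcal H_2$ with ranks at most $(2,2,2)$.

**Theorem 5.4.** There is $c>0$ such that the following holds. Let $m\ge3$ be odd, $\epsilon\le(c/m)^m$ and $T\ge2\max(m^2,\Lambda^2)$. Every one-cohort study that solves selection has
$$N\ge c\,(T/\Lambda^2)^{m-1}.$$

**Theorem 5.5.** There is $c>0$ such that, for $\epsilon\le c$, every $J$-cohort study that solves selection has
$$N\ge\Lambda^{-3}JT\{(T/24)^{1/J}-1\}\ge\Lambda^{-3}T\log(T/24).$$

The last bound concerns the number of blocks.

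**Theorem 5.6.** Let $m$ be an integer with $\Lambda\le m\le T$, and let $2\epsilon<\{\Lambda/(32m)\}^m$. Every study that solves selection over $\mathcal H_r$ has $N\ge\frac23r^m-1$.

As $\epsilon\to0$, we may take $m\sim k(\epsilon)$ in Theorems 5.4 and 5.6. It follows that the factor $r^{Ck}$ in Theorem 5.1 cannot be replaced by $r^{k'}$ with $k'=o(k)$. Otherwise, taking $L=r$ large and $T=\lceil r^{C+k'+1}\rceil$ would give $N\le T^2$, contradicting Theorem 5.6.

Combining Theorems 5.1, 5.2, 5.4 and 5.5 gives the dependence on the horizon.

**Corollary 5.7.** Fix $L\ge2$, $\Lambda$ and either task over $\mathcal H_L$. Let $N_J^*$ be the least sample size achievable with at most $J$ cohorts, and let $\beta_J(\epsilon)=\limsup_{T\to\infty}\log N_J^*/\log T$. Then
$$\beta_1(\epsilon)\sim\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\quad(\epsilon\to0).$$
For $\epsilon\le c$, we also have
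$$1+\frac1J\le\beta_J(\epsilon)\le3\quad(2\le J<\infty),\qquad\beta_\infty(\epsilon)=1.$$

## 6 Discussion

The three modes of the hazard tensor play different roles. Restricting the customer and time ranks to two leaves Corollary 5.7 unchanged. Grouping the treatments does help, because it replaces a growing power of $L$ by a power of $r$.

The results have several limits. Theorem 5.1 requires a long horizon and its constants are large. Stage 2 searches over all schedules, and successive cohorts take calendar time. We therefore claim no computational or practical efficiency, and we report no numerical study. The targets are population curves, although the method can be run within covariate strata. Dropout and assignment that depends on the latent type are not covered. The exact value of $\beta_J$ for finite $J\ge2$ remains open.

## Appendix A: Proofs

### A.1 Proof of Theorem 5.1

#### Step 1: Reduction, lemmas and tuning

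It suffices to estimate every $S^{(a)}(T)$ within $\epsilon/2$, with probability at least $0.9$. Indeed, ignoring churn after time $t_0$ sets the later hazards to zero. This preserves $\mathcal H_r$ and turns $S^{(a)}(T)$ into $S^{(a)}(t_0)$.

Do this at the multiples of $\lceil\epsilon T/(2\Lambda)\rceil$, of which there are at most $2\Lambda/\epsilon$. At each, take the median of $O(\log(\Lambda/\epsilon))$ independent runs. The bound $|S^{(a)}(t)-S^{(a)}(t_0)|\le\Lambda|t-t_0|/T$ covers the other times. All runs can proceed in parallel on disjoint customers.

We use five lemmas, proved in Section A.6.

**Lemma A.1.** Let $H\ge1$, $0<\zeta<1/2$ and $|x|_\infty\le H$. One cohort of $TL\{H\log(TL)/\zeta\}^C$ customers gives $\widehat V(x)=Vx+\xi$, where
$$\mathbb P(|\xi|_\infty>\zeta)\le\zeta,\qquad\mathbb E\langle y,\xi\rangle^2\le\frac{\zeta^2|y|^2}{TL}\quad\text{for every fixed }y.$$

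**Lemma A.2.** Let $x_1,\dots,x_j$ be designs with $0\le j\le2k$, and let $0<\zeta'<1/2$. If $T\ge(\epsilon\zeta')^{-C}$, one cohort of $(\epsilon\zeta')^{-C}$ customers estimates $\mathbb E[B_T\prod_iw(x_i)]$ within $\zeta'$, with probability at least $1-\zeta'$.

**Lemma A.3.** We have $\|V\|_F\le W^2$. For every array $x$,
$$|Vx|_\infty\le W^2|x|,\qquad\|w(x)\|^2\le2\langle x,Vx\rangle+W^2|x|^2/T.$$

**Lemma A.4.** Let $n\ge2$ and $\eta>0$. Suppose that $\|K\|_{\rm op}\ge\eta$ and $\langle x,Kx\rangle\ge-\eta|x|^2/(12n^2)$ for all $x$. Then $\|K^n\|_{\rm op}\ge\{\eta/(12n^2)\}^n$.

**Lemma A.5.** Under a model in $\mathcal H_r$, let $j\ge1$ and $\theta>0$. Suppose that schedules $b_1,\dots,b_n$ satisfy, for every $i$,
$$\min_{\|\alpha\|_2\le1}\Big\|w_{b_i}^j-\sum_{i'<i}\alpha_{i'}w_{b_{i'}}^j\Big\|>\theta.$$
Then $n\le6(Wr)^{2j}/\theta^2$.

Choose the parameters in the following order:
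$$\begin{gathered}\theta_j=\frac{(6W)^{j-k}\epsilon}{100},\qquad n_*=\Big\lceil\frac{6(Wr)^{2k}}{\theta_0^2}\Big\rceil,\qquad\eta=\frac{\theta_0^2}{3Ln_*W^{2k}},\\ n_0=\lceil\log(5TL)\rceil,\qquad\gamma=\frac{12e\,n_0^2}{\eta},\qquad D=\lceil8W^4\gamma^4\rceil,\\ M=1000D,\qquad H=18W^6\gamma M,\qquad\zeta=\frac1{100\gamma Mn_0}.\end{gathered}\tag{3}$$

Call a quantity *moderate* if it is at most $(L\log T/\epsilon)^Cr^{Ck}$ for some $C$. These parameters and their reciprocals are moderate, because $k^k\le\epsilon^{-C}$. By enlarging the constant in $Q$, we may assume that $T$ exceeds any fixed finite collection of moderate quantities. In particular, $T\ge6W^2n_0^2/\eta$.

#### Step 2: The dictionary stays small

Let $\mathsf Y$ map a coefficient vector $\alpha$ to $\sum_i\alpha_iy_i$, and put $\psi(s)=\{1-(1+s)^{-1/2}\}/s$. Then $I-P=\mathsf Y\psi(\mathsf Y^*\mathsf Y)\mathsf Y^*$. Since $\sqrt s\,\psi(s)\le1$, there are known coefficients with
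$$x-Px=\sum_i\alpha_i(x)y_i,\qquad\|\alpha(x)\|_2\le|x|.\tag{4}$$

The dictionary has at most $M$ elements, each of sup norm at most $2W^2$. Thus $|Px|_\infty\le3W^2\sqrt M\,|x|_\infty$. Every input to $\widehat V$ is $Pz_0$ or $\gamma P^2y$, so its sup norm is at most $H$ and Lemma A.1 applies. Every input also has $|Pz_j|\le1$.

Let $\mathcal G$ be the event that all Stage 1 errors satisfy $|\xi|_\infty\le\zeta$. Then $\mathbb P(\mathcal G)\ge1-Mn_0\zeta\ge0.99$. By Lemma A.3, Stage 1 does not abort on $\mathcal G$.

Suppose that $y=Vx+\xi$ is added on $\mathcal G$. Then $|x|\le1$ and $|Py|>1/\gamma\ge2|\xi|$, so
$$|V^*P^2y|\ge\langle Vx,P^2y\rangle=|Py|^2-\langle P\xi,Py\rangle\ge|Py|^2/2.$$
By the Sherman–Morrison formula, the addition lowers $\operatorname{tr}(V^*P^2V)$ by
$$\frac{|V^*P^2y|^2}{1+|Py|^2}\ge\frac{|Py|^4}{4(1+|Py|^2)}\ge\frac1{8\gamma^4}.$$
This trace is nonnegative and starts at most $W^4$. So at most $D$ additions occur on $\mathcal G$.

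#### Step 3: Stage 1 captures every tilt

Call a trial *idle* if it completes all $n_0$ steps without adding or aborting. Condition on the past, put $K=PVP$, and suppose that $\|K\|_{\rm op}\ge\eta$. We show that the trial is idle with probability at most $0.9$.

Lemma A.3 gives $\langle x,Kx\rangle\ge-W^2|x|^2/(2T)$. Hence Lemma A.4 gives $\|(\gamma K)^{n_0}\|_{\rm op}\ge e^{n_0}\ge5TL$.

Let $q\in\{0,\dots,n_0\}$ maximize $\|(\gamma K)^q\|_{\rm op}$, and let $R\ge5TL$ be the maximum. Choose unit arrays $u,v$ with $(\gamma K^*)^qu=Rv$. Let $\xi_j$ be the error at step $j$, or zero if that step is not reached.

In an idle trial, $z_{j+1}=\gamma Kz_j+\gamma P\xi_j$ for every $j$. Therefore
$$1\ge|\langle u,z_q\rangle|\ge R|\langle v,z_0\rangle|-\gamma\sum_{j<q}\big|\langle P(\gamma K^*)^{q-1-j}u,\xi_j\rangle\big|.\tag{5}$$

Each array paired with $\xi_j$ is fixed and has norm at most $R$. By Lemma A.1, the subtracted term has mean at most $\gamma n_0R\zeta/\sqrt{TL}\le R/(100\sqrt{TL})$. It therefore exceeds $R/(4\sqrt{TL})$ with probability at most $0.04$.

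Next, $\langle v,z_0\rangle$ has second moment $1/(TL)$ and fourth moment at most $3/(TL)^2$. By the Paley–Zygmund inequality, $|\langle v,z_0\rangle|\ge1/(2\sqrt{TL})$ with probability at least $3/16$. So with probability above $0.1$, the right side of (5) is at least $R/(4\sqrt{TL})>1$. On that event the trial cannot be idle.

Mark a trial if it is not idle, or starts with $\|PVP\|_{\rm op}<\eta$, or is skipped after an abort. The number of marks stochastically dominates a Binomial$(M,0.1)$ variable. By Chebyshev's inequality it exceeds $D$ with probability at least $0.99$. Together with Step 2, with probability at least $0.98$ there is no abort and some trial starts with $\|PVP\|_{\rm op}<\eta$.

Define $G\succeq0$ by $\langle x,Gx\rangle=\|w(x)\|^2$. At that trial, Lemma A.3 gives $\|PGP\|_{\rm op}\le3\eta$. This bound persists, because $\|PGP\|_{\rm op}=\|G^{1/2}P^2G^{1/2}\|_{\rm op}$ and $P^2$ only decreases. Hence, for every $a$,
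$$\|w_a-\widetilde w_a\|=\|w(Px^a)\|\le\sqrt{3\eta L}=\frac{\theta_0}{W^k\sqrt{n_*}}.\tag{6}$$

#### Step 4: Stage 2 captures every power

Each $y_i/(4W^2)$ is a design. By (4), $\widetilde w_a$ is a known combination of their tilts, with coefficients of $\ell_1$ norm at most $4W^2\sqrt{ML}$.

The function inside $\rho(a,\alpha)$ is therefore a combination of at most $n_*(M+1)$ products of $j$ tilts. These products do not depend on $(a,\alpha)$. The coefficients have $\ell_1$ norm at most $\Gamma=\sqrt{n_*}(4W^2\sqrt{ML}+1)$.

Estimate all inner products between these products by Lemma A.2, with $\zeta'\le(\theta_0/\Gamma)^2$. Substitute the estimates into the quadratic form $\rho^2$ and take the square root of the positive part. This gives $|\widehat\rho-\rho|\le\theta_0$ for all $(a,\alpha)$.

The total number of moment estimates, including those for the output, is moderate. We can thus choose $1/\zeta'$ moderate so that all are accurate with probability at least $0.98$. Assume that they are, and that (6) holds.

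We prove by induction that
$$\|w_a^j-f_{j,a}\|\le5\theta_j\quad\text{for all }a.\tag{7}$$
The case $j=0$ is immediate. Pointwise, $|w_a|\le W$ and $|f_{j-1,a}|\le\sqrt{n_*}W^{j-1}$. Hence
$$\begin{aligned}\|w_a^j-f_{j-1,a}\widetilde w_a\|&\le\|(w_a^{j-1}-f_{j-1,a})w_a\|+\|f_{j-1,a}(w_a-\widetilde w_a)\|\\&\le5W\theta_{j-1}+\theta_0\le\theta_j.\end{aligned}$$
So $\widehat\rho(a,\alpha)$ is within $2\theta_j$ of $\|w_a^j-\sum_i\alpha_iw_{b_i}^j\|$.

Every appended schedule therefore satisfies the condition of Lemma A.5 with $\theta=\theta_j$. The list never exceeds length $n_*$, and the stopping rule gives (7).

#### Step 5: Conclusion

The final cohort estimates $\mathbb EB_T$ and each listed $\mathbb E[B_Tw_{b_i}^j]$ within $\zeta'\le\theta_k/\sqrt{n_*}$. This gives every $\mathbb E[B_Tf_{j,a}]$ within $\theta_k$. By (1), (2), (7) and the definition of $k$, the output differs from $S^{(a)}(T)$ by at most
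$$C/T+\epsilon/4+6e\,\theta_k\le\epsilon/2.$$
The success probability exceeds $0.9$.

There are at most $Mn_0+k(n_*+1)+1$ cohorts. Each has size at most $T$ times a moderate quantity, and padding makes the sizes prespecified. ∎

### A.2 Proofs of Theorem 5.2 and Corollary 5.3

*Theorem 5.2, part 1.* Draw all the $A_t$ independently and uniformly in advance. Put $X_t^a=L\mathbf 1(A_t=a_t)-1$. Then
$$\mathbb E[X_t^a(1-h_{t,A_t})\mid U]=(1-\bar h_t)d_t(x^a).$$
Consequently, the statistic $Y_t\sum_{j\le k}e_j(X_1^a,\dots,X_t^a)$ has mean
$$\mathbb E\Big[B_t\sum_{j\le k}e_j(d_1(x^a),\dots,d_t(x^a))\Big].$$
By (1) and the definition of $k$, this is within $\epsilon/4$ of $S^{(a)}(t)$.

The $X_t^a$ are independent and centered, with variance $L-1$. So the statistic has second moment at most $\sum_{j\le k}\binom Tj(L-1)^j\le(TL)^k$. Median-of-means estimation and a union bound over the $TL^T$ pairs $(t,a)$ complete the proof.

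*Theorem 5.2, part 2.* By Step 1 above, we need only treat $t=T$, with accuracy $\epsilon/2$. Put $\delta=\epsilon e^{-W}/16$ and randomize the first cohort uniformly.

The statistic $2Y_Te_2(X^a-X^b)$ has mean within $4W^2/T$ of $\|w_a-w_b\|^2$. Its second moment is at most $8T^2L^2$. For large $T$, median-of-means estimation with $O(T^3)$ customers therefore gives all $L^{2T}$ distances within $\delta$, with probability at least $0.95$.

Choose a maximal set of schedules whose estimated distances exceed $3\delta$. Its members are more than $2\delta$ apart, and every schedule is within $4\delta$ of a member.

The size of this set is bounded independently of $T$. Indeed, greedy selection in Lemma A.5, with $j=1$ and $\theta=\delta/2$, stops after $n\le24(WL)^2/\delta^2$ steps. So every $w_a$ lies within $\delta/2$ of a ball of radius $W\sqrt n$ and dimension at most $n$.

A second cohort of bounded size estimates $S^{(b)}(T)$ within $\epsilon/8$ for every member $b$, with probability at least $0.95$. Finally, (2) gives $|S^{(a)}(T)-S^{(b)}(T)|\le e^W\|w_a-w_b\|+C/T$. ∎

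*Corollary 5.3.* Take $m\ge1$. Split the horizon into $T'=\lceil T/\ell\rceil$ segments of length $\ell=\lceil8\Lambda m/\epsilon\rceil$, the last possibly shorter. Force treatment 1 in the final $m$ periods of every segment except the last. This alters at most $2mT/\ell$ hazards, so it moves each curve by at most $\epsilon/4$.

Viewed as periods, the segments now satisfy A2), with $L^\ell$ treatments and hazards at most $2\Lambda/T'$. Apply Theorem 5.1 with $r=L^\ell$ and accuracy $\epsilon/2$. Here $Q=T^{o(1)}$, so $T'\ge Q$ for large $T$. Within a segment, each curve changes by at most $\ell\Lambda/T=o(1)$. ∎

### A.3 Proof of Theorem 5.4

#### Step 1: A family of tensor block models

Split the treatments into two nonempty blocks, labeled by $\chi(l)\in\{\pm1\}$. Put $p=\Lambda/(2T)$. For $v\in\{\pm1\}^T$ and a type $U\in[-1/2,1/2]$, set
$$1-h_{t,l}(U)=(1-p)\{1+pUv_t\chi(l)\}.$$
Then $p/2\le h_{t,l}\le3p/2$, so A4) holds. The logit of $1-h_{t,l}$ has the form $\phi_0(U)+\phi_1(U)v_t\chi(l)$. This is a block model with ranks at most $(2,2,2)$.

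For a treatment sequence $a$, put $\sigma_t=v_t\chi(a_t)$ and
$$F_t(\sigma)=\mathbb E\prod_{s\le t}(1+pU\sigma_s),\qquad G_t(\sigma)=\mathbb E\Big[U\prod_{s\le t}(1+pU\sigma_s)\Big].$$
Then $S^{(a)}(T)=(1-p)^TF_T(\sigma)$. Also $F_t\ge e^{-\Lambda}$ and $|G_t|\le F_t/2$.

Let $\mathbb P_v$ be the law of the records and the external randomness. By A2) and A3), the likelihood factors over customers. Given the past, active customers therefore churn independently, with probabilities
$$q_t(\sigma)=p-(1-p)p\,\sigma_t\frac{G_{t-1}(\sigma)}{F_{t-1}(\sigma)}\in[p/2,3p/2].\tag{8}$$
On this interval the Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le4(q-q')^2/p$. By convention, customers receive treatment 1 after churning.

#### Step 2: Selection distinguishes $v$ from $-v$

Give $U$ the density $1+\mathsf P_m(2u)$, where $\mathsf P_m$ is the Legendre polynomial. Put $\mu_j=\mathbb EU^j$. Rodrigues' formula shows that all $\mu_j\ge0$, that $\mu_j=0$ for odd $j<m$, and that
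$$\mu_m=\frac{(m!)^2}{(2m+1)!}\ge12^{-m}.$$
Since $F_T=\sum_j\mu_jp^je_j(\sigma)$, every term is maximized by $\sigma\equiv1$.

Suppose that $\sum_t\sigma_t\le0$. The ratio $e_m(\sigma)/\binom Tm$ is the mean product of $m$ entries drawn without replacement. With replacement, that mean is nonpositive because $m$ is odd. The two means differ by at most $m^2/T\le1/2$.

The schedule therefore falls short of the optimum by at least
$$\tfrac12(1-p)^T\mu_mp^m\binom Tm\ge\tfrac12e^{-\Lambda}\Big(\frac{\Lambda}{24m}\Big)^m>2\epsilon,$$
provided $c$ is small. So the event $\sum_tv_t\chi(\widehat a_t)>0$ has probability at least $2/3$ under $\mathbb P_v$ and at most $1/3$ under $\mathbb P_{-v}$. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_v\|\mathbb P_{-v})\ge2/9$ for every $v$.

#### Step 3: One cohort has little information

Draw $v$ uniformly and then draw the data from $\mathbb P_v$. The sign $v_t$ is independent of the earlier signs, the earlier records and the period-$t$ assignments. Hence each customer's $\sigma_1,\dots,\sigma_T$ are independent uniform signs, however the assignments adapt.

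Write $F^\pm=F_{t-1}(\pm\sigma)$ and $G^\pm=G_{t-1}(\pm\sigma)$. By (8),
$$|q_t(\sigma)-q_t(-\sigma)|\le p\Big|\frac{G^+}{F^+}+\frac{G^-}{F^-}\Big|\le pe^\Lambda\big(|G^++G^-|+|F^+-F^-|\big).$$
With $e_j=e_j(\sigma_1,\dots,\sigma_{t-1})$ and sums over odd $j\ge m$,
$$F^+-F^-=2\sum_j\mu_jp^je_j,\qquad G^++G^-=2\sum_j\mu_jp^{j-1}e_{j-1}.$$
The $e_j$ are orthogonal, and $\mathbb Ee_j^2\le T^j$. So both expressions have mean square at most $8(\Lambda^2/T)^{m-1}$.

The chain rule now gives
$$\frac29\le\mathbb E_v\,\mathrm{KL}(\mathbb P_v\|\mathbb P_{-v})\le CNTp\,(\Lambda^2/T)^{m-1}.$$
Since $Tp=\Lambda/2$, the theorem follows. ∎

### A.4 Proof of Theorem 5.5

Use the family of Section A.3, now with $U=\pm1/2$ equally likely. Put $\Sigma_t=\sum_{s\le t}\sigma_s$ and $\omega=\operatorname{artanh}(p/2)\in[p/2,p]$. Then
$$F_t=(1-p^2/4)^{t/2}\cosh(\omega\Sigma_t),\qquad G_t/F_t=\tfrac12\tanh(\omega\Sigma_t).$$
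By (8), $\mathrm{kl}(q_t,p)\le p^3\Sigma_{t-1}^2$.

A schedule with $|\Sigma_T|\le T/2$ falls short of the optimum by a positive constant depending only on $\Lambda$. For small $\epsilon$, the selected schedule must therefore satisfy $\mathbb E\Sigma_T^2\ge T^2/6$.

Draw $v$ uniformly. Let $\mathcal D_j$ consist of the external randomness and the first $j$ cohorts. Let $I_j$ be the mutual information between $v$ and $\mathcal D_j$, so that $I_0=0$. Put $\lambda_t=\mathbb E[v_t\mid\mathcal D_j,v_{<t}]$. The chain rule and Pinsker's inequality give $\sum_t\mathbb E\lambda_t^2\le2I_j$.

Given $(\mathcal D_j,v_{<t})$, the records of cohort $j+1$ before period $t$ are independent of $v_t$. So, for a customer in that cohort, $\sum_{s\le t}\chi(A_s)(v_s-\lambda_s)$ is a martingale whose increments have variance at most one. By the Cauchy–Schwarz inequality,
$$\mathbb E\Sigma_t^2\le2T+2T\sum_s\mathbb E\lambda_s^2\le4T(1+I_j).$$
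The same argument applies to $\widehat a$ with $j=J$. Hence $1+I_J\ge T/24$.

The increment $I_{j+1}-I_j$ is at most the expected divergence between the law of cohort $j+1$ and its law under the constant hazard $p$, both conditional on $\mathcal D_j$. Thus
$$I_{j+1}-I_j\le N_{j+1}Tp^3\cdot4T(1+I_j)\le\frac{\Lambda^3N_{j+1}}T(1+I_j).$$
Iterating and applying the arithmetic–geometric mean inequality,
$$\frac T{24}\le\prod_{j=1}^J\Big(1+\frac{\Lambda^3N_j}T\Big)\le\Big(1+\frac{\Lambda^3N}{JT}\Big)^J.$$
Rearrange, and use $J(y^{1/J}-1)\ge\log y$. ∎

### A.5 Proof of Theorem 5.6

Split the treatments into $r$ nonempty blocks, and identify each treatment with its block. Take $m$ disjoint stretches of $n=\lfloor T/m\rfloor$ periods, and set all other hazards to zero.

A type is an array of signs $(U_{b,l})_{b\le m,\,l\le r}$. In each period of stretch $b$, the customer independently *reviews* the subscription with probability $\Lambda/T$. At a review, the customer churns if $U_{b,A_t}=-1$.

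Under $\mathbb P_0$ all signs are independent and uniform. For $\ell\in[r]^m$, the model $\mathbb P_\ell$ conditions each customer's signs on $\prod_bU_{b,\ell_b}=1$. These models belong to $\mathcal H_r$.

Put $\omega=-\log(1-\Lambda/T)$ and $\kappa_i=(1+e^{-i\omega})/2$. If $a$ uses treatment $l$ exactly $n_{b,l}$ times in stretch $b$, then under $\mathbb P_\ell$
$$S^{(a)}(T)=\prod_{b,l}\kappa_{n_{b,l}}\cdot\Big\{1+\prod_b\tanh(n_{b,\ell_b}\omega/2)\Big\}.$$
We have $\kappa_i\kappa_{i'}\le\kappa_{i+i'}$, and $y=n\omega/2$ lies in $[\Lambda/(4m),1]$. If some $n_{b,\ell_b}\le n/2$, the schedule therefore falls short of the optimum by at least
$$\kappa_n^m(\tanh y)^{m-1}\{\tanh y-\tanh(y/2)\}\ge(y/8)^m>2\epsilon.$$
So any given schedule succeeds for at most one $\ell$.

Now draw each sign only when it is first examined. Any $m-1$ of the constrained signs are independent and uniform. We can therefore couple $\mathbb P_\ell$ with $\mathbb P_0$ until some customer examines all $m$ of them. Call that event $E_\ell$.

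Draw the review times in advance, and let $R_{i,b}$ count those of customer $i$ in stretch $b$. Then
$$\sum_\ell\mathbb P_0(E_\ell)\le\sum_i\mathbb E\prod_bR_{i,b}\le N(\Lambda/m)^m\le N.$$
Hence $\frac23r^m\le\sum_\ell\mathbb P_\ell(\text{success})\le1+N$. ∎

### A.6 Proofs of Lemmas

#### Extracting a coefficient

Let $j\ge1$ and $0<\delta<1/2$. We construct a finitely supported signed measure $\nu$ on $[0,1]$ such that
$$\Big|\int\varphi\,d\nu-\varphi_j\Big|\le\delta\tag{9}$$
for every polynomial $\varphi(s)=\sum_i\varphi_is^i$ with $|\varphi_i|\le W^{i+1}/i!$. Its total variation satisfies $\|\nu\|_{\rm TV}\le C(8j^2)^{2j}/\delta$. For $j=1$ it also satisfies $\|\nu\|_{\rm TV}\le C\log^2(1/\delta)$.

On polynomials of degree at most $n$, the Markov polynomial inequality gives $|\varphi_j|\le(2n^2)^j\max_{[0,1]}|\varphi|$. By finite-dimensional duality, a finitely supported $\nu$ represents this functional exactly, with
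$$\|\nu\|_{\rm TV}\le(2n^2)^j\le(8j^2)^je^n.$$
On $[0,1]$, the terms of degree above $n$ sum to at most $C_0e^{-2n}$ in absolute value, where $C_0=We^{e^2W}$. Taking $n=\lceil\log\{C_0(8j^2)^j/\delta\}\rceil$ proves all the claims.

To use $\nu$ with a design $x$, draw $s$ from $|\nu|/\|\nu\|_{\rm TV}$ for each customer and run $sx$. Multiply that customer's statistic by $\|\nu\|_{\rm TV}$ and by the sign of $\nu$ at $s$.

#### Proof of Lemma A.1

Put $x'=x/(4H)$. Under $sx'$ with $s\in[0,1]$, we have $\pi_t(l)\ge1/(2L)$. Define
$$Z_{t,l}=T\,\mathbf 1(\tau=t)\,\frac{1/L-\mathbf 1(A_t=l)}{\pi_t(A_t)}.$$
By (1),
$$\mathbb EZ_{t,l}=\mathbb E\Big[B_tg_{t,l}\prod_{t'<t}\{1+s\,d_{t'}(x')\}\Big].$$
This polynomial in $s$ meets the coefficient bounds for (9). Its linear coefficient is $(Vx')_{t,l}$.

A customer churns at most once, and $\mathbb P(\tau=t,A_t=l)\le\pi_t(l)\Lambda/T$. So, for any fixed array $y$,
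$$\mathbb E\langle y,Z\rangle^2\le\frac{\Lambda}{TL^2}\sum_{t,l}\frac{(y_{t,l}-\bar y_t)^2}{\pi_t(l)}\le2\Lambda|y|^2.$$
In particular, $\mathbb EZ_{t,l}^2\le2\Lambda TL$. Also $|Z_{t,l}|\le2TL$.

Use $\nu$ with $j=1$ and $\delta=\zeta/(8H\sqrt{TL})$. Multiply by $4H$ and average over
$$n=\big\lceil C\,TL\,H^2\|\nu\|_{\rm TV}^2\,\zeta^{-2}\log(TL/\zeta)\big\rceil$$
customers. Each entry has bias at most $\zeta/(2\sqrt{TL})$. The second moment bound gives the claim about $\langle y,\xi\rangle$. Bernstein's inequality and a union bound give the claim about $|\xi|_\infty$. ∎

#### Proof of Lemma A.2

For $j=0$, average $Y_T$ under uniform assignment. For $j\ge1$ and $I\subseteq[j]$, the array $x_I=j^{-1}\sum_{i\in I}x_i$ is a design by convexity. Polarization gives
$$\prod_{i=1}^jw(x_i)=j^j\sum_{I\subseteq[j]}(-1)^{j-|I|}\frac{w(x_I)^j}{j!}.$$
It therefore suffices to estimate each $\mathbb E[B_Tw(x_I)^j]/j!$ within $3\delta$, where $\delta=\zeta'/\{3(2j)^j\}$.

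By (2), this quantity is within $C/T\le\delta$ of $\mathbb E[B_Te_j(d(x_I))]$. By (1), the latter is the coefficient of $s^j$ in $\mathbb EY_T$ under the design $sx_I$. Apply (9), and use Hoeffding's inequality to make the sampling error at most $\delta$, with failure probability at most $2^{-j}\zeta'$.

Since $j\le2k$ and $k^k\le\epsilon^{-C}$, the total number of customers is at most $(\epsilon\zeta')^{-C}$. ∎

#### Proof of Lemma A.3

Every matrix entry of $V$ is at most $W^2/(TL)$ in absolute value. This gives the first two bounds.

Put $d_t=d_t(x)$ and $v_t=\sum_{s\le t}d_s$. Summation by parts gives
$$\begin{aligned}2\langle x,Vx\rangle&=\mathbb E\sum_tB_t(v_t^2-v_{t-1}^2-d_t^2)\\&=\mathbb E[B_Tv_T^2]+\mathbb E\sum_{t<T}(B_t-B_{t+1})v_t^2-\mathbb E\sum_tB_td_t^2.\end{aligned}$$
The first term is $\|w(x)\|^2$, and the second is nonnegative. By the Cauchy–Schwarz inequality, $\sum_td_t^2\le W^2|x|^2/T$. ∎

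#### Proof of Lemma A.4

Put $s_0=12n^2/\eta$. Differentiating $|e^{-sK}x|^2$ shows that $\|e^{-sK}\|_{\rm op}\le e$ for $0\le s\le s_0$.

Choose unit vectors $u,v$ with $\langle u,Kv\rangle\ge\eta$. Let $\varphi$ be the Taylor polynomial of degree $n-1$ of $s\mapsto\langle u,e^{-sK}v\rangle$ at zero. The $n$-th derivative of that function is bounded by $e\|K^n\|_{\rm op}$ on $[0,s_0]$. Hence $|\varphi|\le e(1+s_0^n\|K^n\|_{\rm op})$ there.

The Markov polynomial inequality gives
$$\eta\le|\varphi'(0)|\le\frac{e\eta}{6}\big(1+s_0^n\|K^n\|_{\rm op}\big).$$
Since $6/e>2$, we obtain $\|K^n\|_{\rm op}\ge s_0^{-n}$. ∎

#### Proof of Lemma A.5

For each $t$, the functions $g_{t,l}$ span a space of dimension at most $r$. Among them, choose a basis whose determinant has the largest absolute value. By Cramer's rule, every $g_{t,l}$ has coordinates in $[-1,1]$ in this basis.

Since $w_a=T^{-1}\sum_tg_{t,a_t}$, we can write $w_a(U)=\mathbf s_a^\top\boldsymbol\phi(U)$, with $\|\mathbf s_a\|_2\le\sqrt r$ and $\|\boldsymbol\phi(U)\|_2\le W\sqrt r$.

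Taking $j$-th tensor powers, the Gram matrix of $w_{b_1}^j,\dots,w_{b_n}^j$ has the form $\mathsf G=\mathsf A^\top\Sigma\mathsf A$. Here $\Sigma\succeq0$, $\operatorname{tr}\Sigma\le(W^2r)^j$ and $\|\mathsf A\|_F^2\le nr^j$. Let $s_1^2,\dots,s_n^2$ be the eigenvalues of $\mathsf G$, with $s_i\ge0$. Then
$$\sum_is_i\le\|\Sigma^{1/2}\|_F\|\mathsf A\|_F\le(Wr)^j\sqrt n.$$

The $i$-th successive Schur complement of $\theta^2I+\mathsf G$ equals
$$\theta^2+\min_\alpha\Big\{\Big\|w_{b_i}^j-\sum_{i'<i}\alpha_{i'}w_{b_{i'}}^j\Big\|^2+\theta^2\|\alpha\|_2^2\Big\}.$$
This is at least $2\theta^2$, whether or not the minimizer has $\|\alpha\|_2\le1$. Therefore
$$\sqrt2\,\theta\le\det(\theta^2I+\mathsf G)^{1/(2n)}\le\frac1n\sum_i(\theta+s_i)\le\theta+\frac{(Wr)^j}{\sqrt n}.$$
Since $(\sqrt2-1)^{-2}<6$, the lemma follows. ∎
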